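# A Short Proof of the IRLS-1 Recovery Guarantee for Matrix Rank Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mohan and Fazel showed that the Iterative Reweighted Least Squares algorithm IRLS-1 recovers approximately low-rank matrices when the measurement map has a null space property of order $r$, and that this property is essentially necessary. Their argument rests on a majorization theorem for singular values.

In this paper, we prove their entire theorem, with the same constants, from the singular value decomposition and the Cauchy–Schwarz inequality. The smoothed objective is the nuclear norm of a taller matrix, so pairing that matrix with any isometry bounds it from below. An isometry supplied by the algorithm identifies the limit of the iterates. A second one, built from $r$ reflections, gives the recovery bound. No majorization or perturbation theorem is used.

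**Keywords:** Matrix Rank Minimization, Iterative Algorithms, Null Space Property, Householder Reflections

## 1. Introduction

The *Affine Rank Minimization Problem* (ARMP) asks for a matrix of least rank that agrees with given linear measurements. It serves as a model in collaborative filtering, system identification and quantum tomography. Given a linear map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^q$ and measurements $b=\mathcal A(X_0)$ of an unknown matrix $X_0$, it reads

$$\begin{array}{ll}\text{minimize}&\operatorname{rank}(X)\\ \text{subject to}&\mathcal A(X)=b.\end{array}$$

A standard relaxation replaces the rank by the nuclear norm, and the IRLS-1 algorithm of Mohan and Fazel (2012) minimizes a smoothed form of that norm. For sparse vectors, recovery under a null space property follows from the triangle inequality. For matrices, the singular vectors of $X_0$ need not line up with those of the error, and the sharp results handle this with Mirsky's perturbation theorem. Smoothing adds a further layer of estimates. This leads to the question: *Can the sharp guarantee for IRLS-1 be proved with neither of these?*

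### 1.1 The IRLS-1 Algorithm

We show that it can. The algorithm is as follows.

> **Data:** $\mathcal A$, $b$, and parameters $\gamma^1\ge\gamma^2\ge\cdots$ with limit $\gamma>0$
> Start from $W^0=I$;
> **for** $k=1,2,\dots$ **do**
> $\quad X^k=\operatorname{argmin}\{\operatorname{Tr}(W^{k-1}X^TX):\mathcal A(X)=b\}$;
> $\quad W^k=\big((X^k)^TX^k+\gamma^kI\big)^{-1/2}$;
> **end**

Algorithm 1: IRLS-1 (Mohan and Fazel, 2012)

The limit $\gamma$ is the number $\gamma_{\min}>0$ of the original convergence analysis. The output is $\bar X=\lim_k X^k$, which we show exists.

### 1.2 Contributions

We give a new proof of the main theorem of Mohan and Fazel (2012), Theorem 3.6 in the preprint numbering. It is restated below as Theorem 3.3 and concerns the following condition.

**Definition 1.1** *For a matrix $Z$ with $n$ columns, define its head and tail by*

$$h(Z)=\sum_{i\le r}\sigma_i(Z),\qquad t(Z)=\sum_{i>r}\sigma_i(Z).$$

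*The map $\mathcal A$ has the* $\tau$-Null Space Property *($\tau$-NSP) of order $r$ if $h(Z)<\tau\,t(Z)$ for every nonzero $Z$ in its null space.*

The proof is simpler in three respects.

- **Reflections replace majorization.** The original proof cites the weak majorization $|\sigma(A)-\sigma(B)|\prec_w\sigma(A-B)$, and the theorem that increasing convex functions preserve weak majorization. We use neither. The one inequality we need is proved by exhibiting an isometry (Lemma 3.2).

- **Smoothing needs no estimates.** The original proof carries $\gamma$ through a chain of square-root inequalities. Here the smoothed inequality is a special case of the unsmoothed one.

- **Convergence is proved directly.** We need no auxiliary functional, no variational formula for the weights and no derivative of a spectral function. The argument also shows that the minimizer is unique, and hence that the whole sequence converges.

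### 1.3 Related Work

Oymak and Hassibi (2010) characterized exact recovery by nuclear norm minimization through the order-$r$ null space property, and Oymak et al. (2011) gave the stable version. Both rely on the inequality $\sum_i|\sigma_i(A)-\sigma_i(B)|\le\|A-B\|_*$ of Mirsky (1960). The shortest route to it that we know is that of Li and Mathias (1999). It passes to symmetric dilations, splits their difference into positive and negative parts, and applies Weyl's monotonicity theorem, a consequence of the min-max principle.

Lemma 3.2 follows from Mirsky's inequality, so its statement is not new. Our contribution is its direct proof, which we have not seen elsewhere. Aligning two frames by successive reflections is classical (Householder, 1958).

IRLS for sparse vectors was analyzed by Daubechies et al. (2010). Our bound on successive differences follows their idea, which Mohan and Fazel also use. Fornasier et al. (2011) treat a matrix algorithm with different weights under a stronger null space condition. Kümmerle et al. (2026) obtain linear rates for algorithms based on a Huber-type smoothing, which differs from the one considered here.

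Writing a smoothed Schatten norm as the norm of a stacked matrix appears in Lu et al. (2015), who use it for convexity and in a convergence analysis. We apply it to the recovery guarantee. In the converse we keep the test matrix of Mohan and Fazel, and replace their explicit scaling estimates by a limit.

Section 2 rewrites the objective as a nuclear norm. Section 3 proves convergence and then the guarantee, and Section 4 concludes.

**Notation.** We fix $1\le r\le n$. The null space of $\mathcal A$ is $\mathcal N(\mathcal A)$, and $\langle A,B\rangle=\operatorname{Tr}A^TB$. For a matrix $X$ with $n$ columns, $\sigma_1(X)\ge\dots\ge\sigma_n(X)$ are the eigenvalues of $(X^TX)^{1/2}$, so appending zero rows does not change them. The nuclear norm is $\|X\|_*=h(X)+t(X)$. We write $X_r$ for a singular value decomposition (SVD) of $X$ truncated after $r$ terms.

## 2. The Smoothed Objective as a Nuclear Norm

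Let $X^\gamma=(X^TX+\gamma I)^{1/2}$. The objective of IRLS-1 and the smoothed rank-$r$ approximation error are

$$f_1(X)=\operatorname{Tr}X^\gamma,\qquad e(X)=\|X^\gamma-(X^\gamma)_r\|_*.$$

Note that $t(X)\le e(X)$. Define

$$L(X)=\begin{bmatrix}X\\ \sqrt\gamma\,I\end{bmatrix}\in\mathbb R^{(m+n)\times n}.$$

Since $L(X)^TL(X)=(X^\gamma)^2$, the matrices $L(X)$ and $X^\gamma$ have the same singular values. Hence

$$f_1(X)=\|L(X)\|_*,\qquad e(X)=t(L(X)).\tag{1}$$

Call $G$ an *isometry* if $G^TG=I$. Let $A$ have the same size as an isometry $G$, and let $A=\sum_{i=1}^n\sigma_i(A)u_iv_i^T$ be an SVD. Each number $\langle Gv_i,u_i\rangle$ lies in $[-1,1]$, so

$$\langle G,A\rangle=\sum_{i=1}^n\sigma_i(A)\langle Gv_i,u_i\rangle\le\|A\|_*.\tag{2}$$

Equality forces $Gv_i=u_i$ whenever $\sigma_i(A)>0$, that is, $A=G(A^TA)^{1/2}$.

## 3. IRLS-1: Theoretical Results

We use (2) with two choices of $G$, first for convergence and then for recovery.

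### 3.1 Convergence of IRLS-1

**Theorem 3.1** *The iterates of IRLS-1 converge, and their limit $\bar X$ is the unique minimizer of $f_1$ subject to $\mathcal A(X)=b$.*

**Proof** For $k\ge1$ let $S_k=(W^k)^{-1}$, and let $\|\cdot\|_k$ be the norm of the inner product $\langle Y,Y'\rangle_k=\langle YW^k,Y'\rangle$. The matrix $X^{k+1}$ has the least such norm among feasible matrices, so

$$X^{k+1}W^k\perp\mathcal N(\mathcal A).\tag{3}$$

Also $\|S_j\|_k^2=\|X^j\|_k^2+\gamma^j\operatorname{Tr}W^k$. Using in turn (3), $\gamma^{k+1}\le\gamma^k$, $\|S_k-S_{k+1}\|_k^2\ge0$ and $S_kW^k=I$, we get

$$\begin{aligned}\|X^k-X^{k+1}\|_k^2&=\|X^k\|_k^2-\|X^{k+1}\|_k^2\le\|S_k\|_k^2-\|S_{k+1}\|_k^2\\&\le2\langle S_k,S_k-S_{k+1}\rangle_k=2(\operatorname{Tr}S_k-\operatorname{Tr}S_{k+1}).\end{aligned}$$

Thus the positive sequence $\operatorname{Tr}S_k$ is nonincreasing, and the right side tends to zero. Since $\|X^k\|_*\le\operatorname{Tr}S_1$ and $W^k\succeq I/\operatorname{Tr}S_1$, the iterates are bounded and $X^k-X^{k+1}\to0$.

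Let $\bar X$ be a cluster point and put $\bar W=(\bar X^\gamma)^{-1}$. Taking limits in (3) gives $\bar X\bar W\perp\mathcal N(\mathcal A)$. The matrix $G=L(\bar X)\bar W$ is an isometry with upper block $\bar X\bar W$. For every feasible $X$, (2) therefore gives

$$f_1(\bar X)=\langle G,L(\bar X)\rangle=\langle G,L(X)\rangle\le f_1(X).$$

In case of equality, $L(X)=GX^\gamma=L(\bar X)\bar WX^\gamma$. The lower block then says $\bar WX^\gamma=I$, and the upper block says $X=\bar X$. So every cluster point is the unique minimizer, and the bounded sequence converges to it. ■

### 3.2 Performance Guarantee for IRLS-1

The next lemma is the key step. We start from an isometry that attains the nuclear norm of $B$, and reflect it $r$ times so that it matches the leading singular vectors of $A$. The total loss against $B$ is at most $2h(B)$.

**Lemma 3.2** *Any two matrices $A,B$ of the same size with $n$ columns satisfy*

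$$\|A+B\|_*\ge\big(h(A)-t(A)\big)+\big(t(B)-h(B)\big).$$

**Proof** After appending zero rows, we may assume there are at least $n$ rows. Take SVDs $A=\sum_{i=1}^n\sigma_i(A)u_iv_i^T$ and $B=\sum_{i=1}^n\beta_iy_iz_i^T$, where $\beta_i=\sigma_i(B)$. Start from the isometry $G_0=\sum_iy_iz_i^T$, and for $j=1,\dots,r$ put

$$G_j=(I-2w_jw_j^T)\,G_{j-1}.$$

Here $w_j$ is the unit vector along $G_{j-1}v_j-u_j$, or zero if this difference vanishes. The factor $I-2w_jw_j^T$ is orthogonal and exchanges the unit vectors $G_{j-1}v_j$ and $u_j$. By induction, both are orthogonal to $G_{j-1}v_i=u_i$ for $i<j$, so these earlier vectors stay fixed. Hence the isometry $G=G_r$ has $Gv_i=u_i$ for all $i\le r$, and the identity in (2) gives

$$\langle G,A\rangle\ge h(A)-t(A).\tag{4}$$

The numbers $c_i=1-\langle Gz_i,y_i\rangle$ lie in $[0,2]$, and

$$\sum_ic_i=\langle G_0-G,G_0\rangle=\sum_{j=1}^r2\langle G_{j-1}^Tw_j,\,G_0^Tw_j\rangle\le2r.$$

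Since the $\beta_i$ are nonnegative and nonincreasing,

$$\sum_ic_i\beta_i\le2r\beta_r+\sum_ic_i(\beta_i-\beta_r)\le2r\beta_r+2\sum_{i\le r}(\beta_i-\beta_r)=2h(B).$$

Thus $\langle G,B\rangle=\|B\|_*-\sum_ic_i\beta_i\ge t(B)-h(B)$. Add (4) and apply (2) to $A+B$. ■

As in the original, $X_0$ below ranges over all matrices, and the measurements are $b=\mathcal A(X_0)$.

**Theorem 3.3 (Mohan and Fazel, 2012)** *Let $0<\tau<1$ and $C=2\frac{1+\tau}{1-\tau}$. If $\mathcal A$ has the $\tau$-NSP of order $r$, then for every $X_0$,*

$$f_1(X_0+Z)>f_1(X_0)\quad\text{for all }Z\in\mathcal N(\mathcal A)\setminus\{0\}\text{ with }\|Z\|_*\ge C\,e(X_0),\tag{5}$$

*and the output $\bar X$ of IRLS-1 obeys*

$$\|\bar X-X_0\|_*\le C\,e(X_0),\qquad\|\bar X_r-X_0\|_*\le(2C+1)\,e(X_0).$$

*In the other direction, if (5) holds for every $X_0$, then $\mathcal A$ has the $\delta$-NSP of order $r$ for every $\delta>\tau$.*

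**Proof** By the choice of $C$, every $Z$ satisfies

$$t(Z)-h(Z)-\frac2C\|Z\|_*=\frac{2}{1+\tau}\big(\tau\,t(Z)-h(Z)\big).\tag{6}$$

*Sufficiency.* Apply Lemma 3.2 to $A=L(X_0)$ and $B=\begin{bmatrix}Z\\0\end{bmatrix}$, whose sum is $L(X_0+Z)$. By (1),

$$f_1(X_0+Z)-f_1(X_0)\ge t(Z)-h(Z)-2e(X_0).\tag{7}$$

For $Z$ as in (5), the $\tau$-NSP and (6) give $t(Z)-h(Z)>\frac2C\|Z\|_*\ge2e(X_0)$. This proves (5).

*Error bounds.* Let $d=\|\bar X-X_0\|_*$. Theorem 3.1 gives $f_1(\bar X)\le f_1(X_0)$, so (5) forces $d\le Ce(X_0)$. Lemma 3.2 with $A=-X_0$ and $B=\bar X$, and the triangle inequality, give respectively

$$\begin{aligned}d&\ge t(\bar X)-t(X_0)-\big(h(\bar X)-h(X_0)\big),\\ d&\ge t(\bar X)-t(X_0)+\big(h(\bar X)-h(X_0)\big).\end{aligned}$$

Hence $t(\bar X)\le t(X_0)+d$, and

$$\|\bar X_r-X_0\|_*\le t(\bar X)+d\le e(X_0)+2d\le(2C+1)\,e(X_0).$$

*Converse.* Suppose some $Z\in\mathcal N(\mathcal A)$ has $h>\tau t$, where $h=h(Z)$ and $t=t(Z)$. By (6), there is $\alpha\in[0,1]$ with

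$$t-h<2\alpha t<\frac2C\|Z\|_*.$$

Indeed, take $\alpha=0$ if $t<h$, and otherwise take $\alpha$ slightly above $(t-h)/(2t)$. The matrix $Y=-Z_r-\alpha(Z-Z_r)$ then satisfies

$$\|Y+Z\|_*=(1-\alpha)t<h+\alpha t=\|Y\|_*,\qquad C\,t(Y)=C\alpha t<\|Z\|_*.$$

For any $X$, we have $f_1(sX)/s\to\|X\|_*$ and $e(sX)/s\to t(X)$ as $s\to\infty$. So for large $s$, the pair $(sY,sZ)$ violates (5).

Therefore $h(Z)\le\tau\,t(Z)$ on $\mathcal N(\mathcal A)$. For $Z\ne0$ this forces $t(Z)>0$, and so $h(Z)<\delta\,t(Z)$ for every $\delta>\tau$. ■

The proof shows why order $r$ is enough. Projecting the error off both the row space and the column space of a rank-$r$ matrix removes a piece of rank up to $2r$. A reflection matches a left and a right singular vector at once, by a change of rank one.

## 4. Conclusions and Future Directions

We derived the convergence of IRLS-1 and its sharp recovery guarantee from the inequality $\langle G,A\rangle\le\|A\|_*$ for isometries $G$. Stacking $\sqrt\gamma I$ under the variable absorbs the smoothing, and $r$ reflections take the place of singular value majorization.

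### 4.1 Future Directions

The stacking identity also holds for the smooth Schatten-$p$ functions with $p<1$. These are not convex, so they are not maxima of affine functions, and the pairing argument does not carry over as it stands. It would be interesting to know whether reflections give an equally direct recovery proof in that range.

## References

I. Daubechies, R. DeVore, M. Fornasier, and C. S. Güntürk. Iteratively reweighted least squares minimization for sparse recovery. *Communications on Pure and Applied Mathematics*, 63(1):1–38, 2010.

M. Fornasier, H. Rauhut, and R. Ward. Low-rank matrix recovery via iteratively reweighted least squares minimization. *SIAM Journal on Optimization*, 21(4):1614–1640, 2011.

A. S. Householder. Unitary triangularization of a nonsymmetric matrix. *Journal of the ACM*, 5(4):339–342, 1958.

C. Kümmerle, T. Masak, and D. Stöger. Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765, 2026.

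C.-K. Li and R. Mathias. The Lidskii–Mirsky–Wielandt theorem – additive and multiplicative versions. *Numerische Mathematik*, 81:377–413, 1999.

C. Lu, Z. Lin, and S. Yan. Smoothed low rank and sparse matrix recovery by iteratively reweighted least squares minimization. *IEEE Transactions on Image Processing*, 24(2):646–654, 2015. arXiv:1401.7413.

L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quarterly Journal of Mathematics*, 11:50–59, 1960.

K. Mohan and M. Fazel. Iterative reweighted algorithms for matrix rank minimization. *Journal of Machine Learning Research*, 13:3441–3473, 2012.

S. Oymak and B. Hassibi. New null space results and recovery thresholds for matrix rank minimization. arXiv:1011.6326, 2010.

S. Oymak, K. Mohan, M. Fazel, and B. Hassibi. A simplified approach to recovery conditions for low rank matrices. In *Proc. IEEE International Symposium on Information Theory*, 2011. arXiv:1103.1178.
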